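\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\liea}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\vol}{vol}

\title[A normal discrete-time PMP on matrix Lie groups]{A normal discrete-time Pontryagin maximum principle on matrix Lie groups for almost all constraint values}
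\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The discrete-time Pontryagin maximum principle of Phogat, Chatterjee and Banavar allows the multiplier of the cost to vanish. We consider smooth dynamics on a matrix Lie group with arbitrary closed convex control sets, pointwise state constraints, and an exact terminal constraint. For almost every target and almost every value of one scalar bound on the state constraints, we prove that every local minimizer satisfies the principle in normal form. No constraint qualification is assumed, and the usual one can fail at every minimizer for an interval of targets. With $N$ steps, $m$ inputs, $d\ge2$ terminal equations, $C^1$ costs and polyhedral control sets, the result holds for all $C^k$ dynamics ($k\ge1$) if and only if $2k\ge Nm-d+2$. This is about half the smoothness required by Sard's theorem. For general convex control sets and $m\ge5$, Sard's count is optimal up to an additive constant. For global minimizers with a uniformly controllable linearization we also bound the integral of the multipliers by a constant that does not involve the horizon. For discretized fully actuated mechanical systems with bounded trajectories, multipliers larger than $\Lambda$ are therefore needed only on a set of constraint values of measure $O(1/\Lambda)$ in any compact range, uniformly for small step sizes.
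\end{abstract}

\maketitle

\section{Introduction}

The Pontryagin maximum principle (PMP) attaches to an optimal trajectory an adjoint trajectory, multipliers for the constraints, and a multiplier $\nu\in\{-1,0\}$ for the cost. In the abnormal case $\nu=0$ the cost drops out of the conditions. An indirect numerical method usually solves the boundary value problem with $\nu=-1$, and this raises two questions. Does the optimal trajectory solve that boundary value problem? If it does, do its multipliers stay bounded as the discretization is refined?

Phogat, Chatterjee and Banavar \cite{PCB} proved a discrete-time PMP on matrix Lie groups with convex control sets and pointwise state constraints, and applied it to problems with terminal constraints. Their theorem leaves both questions open. It has since been extended to smooth manifolds and frequency constraints by Assif, Chatterjee and Banavar \cite{ACB}, who also keep the abnormal case; see their Remark~4.4. Kipka and Gupta \cite{KG} treat manifolds, nonsmooth costs and mixed constraints, and obtain normality from a constraint qualification. Tamminen \cite{Tam} obtains it from a constraint qualification and a generalized convexity condition. Such qualifications involve the active constraints along a trajectory that is not known in advance.

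One can instead ask for normality for almost all values of the constraints. Two methods are classical. Clarke \cite{Cla} used monotonicity of the value function, which is available when only inequality constraints are present. Spingarn and Rockafellar \cite{SR} used Sard's theorem to show that a constraint qualification holds generically; see \cite{Iof,BHP} for semialgebraic and tame versions. Neither method covers the problems of \cite{PCB} with a terminal constraint. The value function is not monotone in the target, and the conclusion of Sard's theorem is false on general convex sets, even for quadratic maps (\S\ref{ss:cq}). Sard's theorem also requires about $Nm$ derivatives for $N$ steps and $m$ inputs, and gives no bound that is uniform in $N$.

In this article we prove normality for almost all constraint values without passing through a constraint qualification. For $C^1$ data, the abnormal case is then needed only along trajectories that are singular for the \emph{unconstrained} dynamics. For sufficiently smooth dynamics it is not needed at all. We determine the necessary smoothness exactly for polyhedral control sets, and up to an additive constant for convex ones. We also estimate the multipliers uniformly in the horizon. For the free-endpoint problem of \cite{PCB} we obtain a stronger principle at almost every initial state, without perturbing the constraints.

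The proof rests on an interior cone property of the epigraph of the value function. Almost everywhere differentiability of cone-monotone functions is well known \cite{BBL}, and interior sphere properties have been used to estimate perimeters of reachable sets \cite{CC}. Our treatment of singular trajectories of corank one is in the spirit of Rifford's use of one-dimensional differentiation theory for the minimizing Sard conjecture \cite{Rif}. The counterexamples build on the constructions of Whitney \cite{Whi} and Kaufman \cite{Kau}.

The main result and its special cases are stated in \S\ref{sec:main}, and the main result is proved in \S\ref{sec:proof}. The examples in \S\ref{sec:ex} establish sharpness. The corollaries are proved in the Appendix.

\section{Background and Main Results}\label{sec:main}

A model to keep in mind is the discretized attitude dynamics of a spacecraft from \cite{PCB}:
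\begin{equation}\label{eq:body}
R_{t+1}=R_t\,e^{h\hat\omega_t},\qquad \mathbb I\,\omega_{t+1}=(I+h\hat\omega_t)\,\mathbb I\,\omega_t+hu_t .
\end{equation}
Here $R_t\in\SO(3)$, $\omega_t\in\R^3$, $\mathbb I$ is the inertia matrix and $h$ is the step size. The torque $u_t$ lies in a convex set, the momentum and the pointing directions obey inequalities, and the final state is prescribed.

In general, let $G$ be a closed subgroup of a real general linear group, with Lie algebra $\liea$. The state is $z=(q,x)\in Z:=G\times\R^n$, and
\begin{equation}\label{eq:sys}
q_{t+1}=q_t\,s_t(z_t,u_t),\qquad x_{t+1}=f_t(z_t,u_t),\qquad t=0,\dots,N-1,
\end{equation}
where $s_t:Z\times\R^m\to G$ and $f_t:Z\times\R^m\to\R^n$. Let $Y$ be a smooth embedded $d$-dimensional submanifold of a Euclidean space, and let $\psi:Z\to Y$. Given $z_0$ and $\theta=(\alpha,y)\in\R\times Y$, the problem is
\begin{equation}\label{eq:P}
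\begin{aligned}
\text{minimize}\quad&J(u):=\sum_{t=0}^{N-1}c_t(z_t,u_t)+c_N(z_N)\\
\text{subject to}\quad&\eqref{eq:sys},\qquad u\in\U:=U_0\times\dots\times U_{N-1},\qquad\psi(z_N)=y,\\
&g_t^j(z_t)\le\alpha\quad\text{for all $j$ and }t=1,\dots,N.
\end{aligned}
\end{equation}
There are finitely many functions $g_t^j$, and they share the same scalar bound $\alpha$. We write $v(\theta)$ for the optimal value, with $v=+\infty$ if \eqref{eq:P} is infeasible. The main theorem of \cite{PCB} is stated for $d=0$ (that is, $Y$ is a point) and $\alpha=0$; terminal equations are treated there as pairs of inequalities. We give $\R\times Y$ its Riemannian volume. If $Y$ is $G$ or $Z$, its volume is comparable to Haar measure on compact sets.

\begin{assumption}\label{ass}
The maps $s_t,f_t,c_t,g_t^j,\psi$ are of class $C^1$, and the sets $U_t\subset\R^m$ are nonempty, closed and convex.
\end{assumption}

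Derivatives in $q$ are left trivialized: $\ip{D_q\varphi}{\chi}=\frac{d}{d\eps}\big|_{0}\varphi(qe^{\eps\chi})$ for $\chi\in\liea$. We put $\ip{\Ad_g^*\rho}{\chi}=\ip{\rho}{g\chi g^{-1}}$.

\begin{definition}\label{def:mult}
Let $u^\circ$ be feasible, with trajectory $z^\circ$, and let $s_t^\circ=s_t(z_t^\circ,u_t^\circ)$. Near $(z_t^\circ,u_t^\circ)$ define the Hamiltonian
\[
H_t=\nu c_t(z,u_t)+\ip{\rho^t}{\log\bigl((s_t^\circ)^{-1}s_t(z,u_t)\bigr)}+\ip{\xi^t}{f_t(z,u_t)} .
\]
A \emph{multiplier} for $u^\circ$ consists of $\nu\in\{-1,0\}$, covectors $\mu^1,\dots,\mu^N$, a covector $\lambda\in T_y^*Y$, and adjoints $(\rho^t,\xi^t)\in\liea^*\times(\R^n)^*$, $t=-1,\dots,N-1$, that satisfy the following conditions along $(z^\circ,u^\circ)$.
\begin{enumerate}[label=(MP-\roman*),leftmargin=*,widest=iii]
\item\label{mp1} Adjoint dynamics: for $t=0,\dots,N-1$, with no $\mu$ term at $t=0$,
\[
\rho^{t-1}=\Ad^*_{(s_t^\circ)^{-1}}\rho^t+D_qH_t+\mu^tD_qg_t,\qquad
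\xi^{t-1}=D_xH_t+\mu^tD_xg_t .
\]
\item\label{mp2} Transversality: $(\rho^{N-1},\xi^{N-1})=\nu D_zc_N+\mu^ND_zg_N+\lambda D_z\psi$.
\item\label{mp3} Hamiltonian gradient condition: $\ip{D_uH_t}{w-u_t^\circ}\le0$ for all $w\in U_t$.
\item\label{mp4} Sign and slackness: $\mu^t_j\le0$ and $\mu_j^t\,(g_t^j(z_t^\circ)-\alpha)=0$.
\item\label{mp5} Non-triviality: $(\nu,\mu,\lambda)\ne0$.
\end{enumerate}
The multiplier is \emph{normal} if $\nu=-1$ and \emph{abnormal} if $\nu=0$. The pair $(\rho^t,\xi^t)$ with $t=-1$ is the \emph{initial adjoint}.
\end{definition}

These are the conditions of \cite{PCB}, written in terms of the covector called $\rho^t$ there. Centering the logarithm at $s_t^\circ$ removes the need to assume that $s_t$ takes values in an exponential chart.

\begin{definition}
Let $V$ be the linear space parallel to the affine hull of $\U$, with the norm $\|w\|=\max_t|w_t|$. Let $E(u)=\psi(z_N)$ be the endpoint map. We denote by $\sigma(u)$ the largest $\sigma\in[0,1]$ such that the image under $DE(u)$ of the unit ball of $V$ contains the ball of radius $\sigma$ in $T_{E(u)}Y$. The control $u$ is \emph{regular} if $\sigma(u)>0$.
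\end{definition}

Regularity is output controllability of the linearized system. It ignores the state constraints and the boundaries of the control sets, so it does not exclude abnormal multipliers.

Recall that $v$ is \emph{approximately differentiable} at $\theta$ if $v(\theta)$ is finite and $v$ is differentiable at $\theta$ along a set of density one there. We write $\nabla v(\theta)$ for this differential. The main result of the article is the following.

\begin{theorem}[Normal discrete-time PMP]\label{thm:main}
Let Assumption \ref{ass} hold.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item Let $d=0$ and fix $\alpha$. For Haar almost every $z_0\in Z$, every locally optimal control has either a normal multiplier, or an abnormal multiplier whose initial adjoint is zero.
\end{enumerate}
In the remaining assertions $z_0$ is fixed and $d$ is arbitrary.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*,start=2]
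\item For almost every $\theta$, every regular locally optimal control has a normal multiplier.
\item For almost every $\theta$, every locally optimal control has a normal multiplier, provided that one of the following holds:
\begin{enumerate}[label={\rm(c\arabic*)}]
\item $d\le1$;
\item $s_t,f_t,\psi$ are of class $C^k$ with $k\ge Nm-d+1$;
\item the $U_t$ are polyhedra, and $s_t,f_t,\psi$ are of class $C^k$ with $2k\ge Nm-d+2$.
\end{enumerate}
\item Let the $U_t$ be compact. For $0<\sigma\le1$, let $\Theta_\sigma$ be the set of $\theta$ that have a globally optimal control $u$ with $\sigma(u)\ge\sigma$. At almost every $\theta\in\Theta_\sigma$, the function $v$ is approximately differentiable, and every regular globally optimal control has a normal multiplier with
\begin{equation}\label{eq:sens}
\Bigl(\sum_{t,j}\mu_j^t,\ \lambda\Bigr)=\nabla v(\theta).
\end{equation}
Suppose moreover that, for some $L\ge1$, the set $\U$ has diameter at most $L$ and contains a ball of radius $1/L$ in its affine hull, and that $J$, $E$, $DE$ and all maps $u\mapsto g_t^j(z_t)$ are $L$-Lipschitz on $\U$, all in the norm $\|\cdot\|$. Then for every compact $\Theta\subset\R\times Y$,
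\begin{equation}\label{eq:L1}
\int_{\Theta\cap\Theta_\sigma}\Bigl(\sum_{t,j}|\mu_j^t|+|\lambda|\Bigr)\,d\theta\le C\sigma^{-d-2},
\end{equation}
where $C$ depends only on $L$, $\Theta$ and $Y$.
\end{enumerate}
\end{theorem}

We point out some features of the theorem.
\begin{itemize}[leftmargin=*]
\item Condition (c2) always holds for smooth data, which is the standing hypothesis of \cite{PCB}. In (c) the costs and the state constraints need only be $C^1$.
\item The constant in \eqref{eq:L1} does not involve the horizon, the number of inputs, or the number and relative degree of the state constraints.
\item Assertion (a) adds $\dim Z$ equations to the abnormal case of the theorem of \cite{PCB}, with the constraints left as they are.
\end{itemize}

The smoothness in (c3) cannot be lowered, and that in (c2) can be lowered by at most four derivatives when $m\ge5$.

\begin{theorem}\label{thm:sharp}
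Let $d\ge2$ and $N,m,k\ge1$ be integers. Suppose that
\[
{\rm(i)}\ \ 2k<Nm-d+2,\qquad\text{or}\qquad{\rm(ii)}\ \ m\ge5\ \text{ and }\ k\le Nm-d-4 .
\]
Then there is a problem on $G=\SO(2)^d$, with $C^k$ dynamics, $C^1$ costs, no state constraints and the terminal constraint $q_N=y$, such that for a set of $y$ of positive Haar measure the globally optimal control is unique and has no normal multiplier. In case {\rm(i)} the $U_t$ are cubes and $n=0$. In case {\rm(ii)} they are compact and convex, and $n=4$.
\end{theorem}

\begin{remark}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Theorem \ref{thm:main} implies the main theorem of \cite{PCB} at \emph{every} level $\alpha$. Let $d=0$, so that all controls are regular, and let $u^\circ$ be optimal. Restrict $\U$ to a compact box around $u^\circ$ and add $\sum_t|u_t-u_t^\circ|^2$ to the cost. The minimizers at non-exceptional levels $\alpha_i\downarrow\alpha$ converge to $u^\circ$. Their multipliers, scaled to unit length, accumulate at a positive multiple of a multiplier for $u^\circ$. If the convex sets $U_t$ are not closed, apply this to all polytopes in $U_t$ that contain $u_t^\circ$, and use the finite intersection property.
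\item For $d=0$, assertions (b) and (d) amount to Clarke's monotonicity argument \cite{Cla}. The new content is assertion (a), the case $d\ge1$, and Theorem \ref{thm:sharp}.
\item Exceptional sets cannot be avoided; see \S\ref{ss:L1}. For general convex sets we do not determine the exact threshold among the values $Nm-d-3\le k\le Nm-d+1$.
\end{enumerate}
\end{remark}

We now specialize Theorem \ref{thm:main} to three classes of problems.

\subsection{Problem 1: fixed boundary conditions}
Let $Y=Z$, let $\psi$ be the identity, and suppose that there are no state constraints.

\begin{corollary}\label{cor:fixed}
Let the dynamics be smooth, the costs $C^1$, and the control sets closed and convex. For every $z_0$ and Haar almost every final state, every locally optimal control has a normal multiplier.
\end{corollary}

\subsection{Problem 2: vanishing step size}
Fix $T>0$ and $z_0$, and put $h=T/N$. Suppose that, in the ambient linear space of $Z$, the system \eqref{eq:sys} reads $z_{t+1}=z_t+h\Phi_h(z_t,u_t)$. We assume the following.
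\begin{itemize}[leftmargin=*]
\item On compact sets, the maps $\Phi_h$ are uniformly bounded in $C^2$ and converge in $C^1$, as $h\to0$, to a control-affine field $\Phi(z,u)=X_0(z)+\sum_{i=1}^mu^iX_i(z)$.
\item $U_t=U$ is compact and convex with nonempty interior, and for large $N$ all trajectories with controls in $U$ stay in a fixed compact subset of $Z$.
\item $c_t=hc$ for $t<N$ and $g_t=g$. The $C^1$ maps $c,c_N,g$ and the $C^2$ map $\psi$ do not depend on $N$.
\end{itemize}
Consider a solution of $\dot z=\Phi(z,u)$ on $[0,T]$ with $z(0)=z_0$ and a measurable $U$-valued control. It is \emph{singular} if, for some nonzero $\lambda\in T^*_{\psi(z(T))}Y$, the solution of $\dot p=-p\,D_z\Phi$, $p(T)=\lambda D\psi$, satisfies $p\,X_i(z)\equiv0$ for $i=1,\dots,m$. Let $\mathcal S\subset Y$ be the set of values $\psi(z(T))$ of singular solutions. The state constraints play no role in this definition.

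\begin{corollary}\label{cor:step}
For every compact $\Theta\subset\R\times(Y\setminus\mathcal S)$ there are $C$ and $N_0$ with the following property. For all $N\ge N_0$ and $\Lambda>0$, and all $\theta\in\Theta$ outside a set of measure at most $C/\Lambda$, every globally optimal control has a normal multiplier with
\begin{equation}\label{eq:bound}
\max_t|(\rho^t,\xi^t)|+\sum_{t,j}|\mu_j^t|+|\lambda|\le\Lambda .
\end{equation}
The exceptional set may depend on $N$.
\end{corollary}

\subsection{Problem 3: fully actuated mechanical systems}
In Problem 2, identify $\R^n$ with $\liea$, let $\psi$ be the identity of $Z$, and let the limit system be $\dot q=qx$, $\dot x=a(q,x)+Bu$ with $B$ invertible.

\begin{corollary}\label{cor:mech}
The conclusion of Corollary \ref{cor:step} holds for every compact $\Theta\subset\R\times Z$. This applies in particular to the spacecraft \eqref{eq:body}.
\end{corollary}

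\section{Proof of the Maximum Principle (Theorem \ref{thm:main})}\label{sec:proof}

\textbf{Sketch of proof.}
\begin{enumerate}[label=Step (\Roman*),leftmargin=*,widest=III]
\item We reduce the conditions to one variational inequality in the controls.
\item At a regular minimizer, an approximate gradient of $v$ yields a normal multiplier.
\item Where regular minimizers exist, $v$ is monotone along a cone up to a linear term. This gives (b) and (d).
\item Singular minimizers of corank one are handled on lines. This gives (c).
\item We treat the initial state as a control and obtain (a).
\end{enumerate}

We use the following classical facts. Balls $B(\cdot,\cdot)$ are closed.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F:sep} (Separation.) If the maximum of finitely many linear forms is nonnegative on a convex set, then so is some convex combination of them.
\item\label{F:graves} (Graves \cite{Gra}.) Let $A$ be a linear map between finite-dimensional normed spaces with $A(B(0,1))\supset B(0,s)$. If $\Psi$ is $C^1$ and $\|D\Psi-A\|\le s/2$ on $B(u,r)$, then $\Psi(B(u,r))\supset B(\Psi(u),sr/2)$.
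\item\label{F:step} (Stepanov \cite[3.1.4]{Fed}.) A measurable function on $\R^D$ is approximately differentiable almost everywhere on the set where all its approximate partial derivatives exist, and these derivatives give its differential.
\item\label{F:saks} (\cite[Ch.~IX, \S4]{Saks}.) For any $\varphi:\R\to\R$, the points at which $\varphi$ has an infinite one-sided derivative form a null set.
\item\label{F:fed} (Sard, Federer \cite[3.4.3]{Fed}.) If $\Psi$ is a $C^k$ map on an open subset of $\R^M$ and $0\le r<M$, then the image of $\{\operatorname{rank}D\Psi\le r\}$ has zero Hausdorff measure of dimension $r+(M-r)/k$.
\end{enumerate}

\subsection{Step (I). Reduction}
For $i=(t,j)$, let $\Gamma_i(u)=g_t^j(z_t)$ and $\mu_i=\mu_j^t$, and put $\Gamma=\max_i\Gamma_i$.

\begin{lemma}\label{lem:red}
Given $(\nu,\mu,\lambda)$, define the adjoints by \ref{mp1} and \ref{mp2}. Then \ref{mp3} holds for all $t$ if and only if
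\begin{equation}\label{eq:VI}
\Bigl(\nu DJ(u^\circ)+\sum_i\mu_iD\Gamma_i(u^\circ)+\lambda DE(u^\circ)\Bigr)w\le0\qquad\text{for all }w\in\U-u^\circ .
\end{equation}
The initial adjoint is the same combination of the derivatives with respect to $z_0$.
\end{lemma}

\begin{proof}
Consider a variation of $(z_0,u)$, and put $\delta z_t=(\chi_t,\delta x_t)$ with $\chi_t=q_t^{-1}\delta q_t$. Then $\chi_{t+1}=(s_t^\circ)^{-1}\chi_ts_t^\circ+(s_t^\circ)^{-1}\delta s_t$, and the last term is the variation of the logarithm in $H_t$. With $p^t=(\rho^t,\xi^t)$, condition \ref{mp1} gives
\[
\ip{p^t}{\delta z_{t+1}}+\nu\,\delta c_t+\mu^t\delta g_t=\ip{p^{t-1}}{\delta z_t}+\ip{D_uH_t}{\delta u_t}.
\]
Summing over $t$ and using \ref{mp2}, we get
\[
\nu\,\delta J+\sum_i\mu_i\,\delta\Gamma_i+\lambda\,\delta E=\ip{p^{-1}}{\delta z_0}+\sum_t\ip{D_uH_t}{\delta u_t}.
\]
Both assertions follow, because $\U$ is a product.
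\end{proof}

A local minimizer is a global minimizer on $\U\cap Q$ for some closed box $Q$ with rational vertices that contains it in its interior. Replacing $\U$ by $\U\cap Q$ changes neither the affine hull nor the validity of \eqref{eq:VI}, and it preserves polyhedrality. There are countably many such boxes. \emph{We may therefore assume that $\U$ is compact and consider global minimizers only.} Then $v$ is lower semicontinuous, and its finite values lie between $\min_\U J$ and $\max_\U J$. Interiors and balls of controls are taken in the affine hull of $\U$.

We cover $Y$ by countably many charts, each given by an orthogonal projection onto a $d$-dimensional subspace that shortens tangent vectors by a factor of at most $2$. We identify points of a chart with their projections in $\R^d$. In a chart, $DE(u)$ maps the unit ball of $V$ onto a set containing $B(0,\sigma(u)/2)$.

At a feasible $u$, let $\Gamma'(w)$ be the maximum of $D\Gamma_i(u)w$ over the active indices, those with $\Gamma_i(u)=\alpha$. If there are none, $\Gamma'\equiv-\infty$.

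\subsection{Step (II). Approximate gradients are multipliers}
We cannot move the endpoint freely from $u$, since $u$ may lie on the boundary of $\U$. We can do so after a short step into the interior.

\begin{lemma}\label{lem:open}
Let $u\in\U$ with $\sigma(u)\ge\sigma>0$, let $A=DE(u)$, and let $B(u+w,\delta)\subset\U$ with $\delta>0$. Let $\eps\in(0,1]$ be so small that, for all $u'\in\U$ with $\|u'-u\|\le\eps(\|w\|+\delta)$, the point $E(u')$ lies in the chart and
\begin{equation}\label{eq:small}
\|DE(u')-A\|\le\frac{\sigma\delta}{8(\|w\|+\delta)} .
\end{equation}
Then for every $\eta\in B(Aw,\sigma\delta/8)$ there is $u'\in B(u+\eps w,\eps\delta)\subset\U$ with $E(u')=E(u)+\eps\eta$.
\end{lemma}

\begin{proof}
The ball lies in $\U$ by convexity. The right side of \eqref{eq:small} is at most $\sigma/4$. By \ref{F:graves} with $s=\sigma/2$, the image of the ball contains $B(E(u+\eps w),\eps\sigma\delta/4)$. By \eqref{eq:small}, the center $E(u+\eps w)$ is within $\eps\sigma\delta/8$ of $E(u)+\eps Aw$.
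\end{proof}

\begin{lemma}\label{lem:grad}
If $v$ is approximately differentiable at $\theta$, then every regular minimizer $u$ at $\theta$ has a normal multiplier satisfying \eqref{eq:sens}.
\end{lemma}

\begin{proof}
Write $\nabla v(\theta)=(\bar\mu,\lambda)$, $A=DE(u)$ and $\sigma=\sigma(u)$. Let $w\in\inte\U-u$, and let $a>\Gamma'(w)$ be real. Take $\delta>0$ so small that $B(u+w,\delta)\subset\U$ and $\Gamma'<a-\delta$ on $B(w,\delta)$.

Let $\mathcal B$ be the ball of radius $\sigma\delta/8$ about $(a,Aw)$ in $\R^{1+d}$. For small $\eps$ and $\zeta=(a',\eta)\in\mathcal B$, the control $u'$ of Lemma \ref{lem:open} satisfies $\Gamma(u')\le\alpha+\eps a'$. For the active indices this holds because $a'\ge a-\delta/8$, and for the others it holds by continuity. Hence
\[
v(\theta+\eps\zeta)\le v(\theta)+\eps\bigl(DJ(u)w+\|DJ(u)\|\delta\bigr)+o(\eps)
\]
uniformly in $\zeta\in\mathcal B$. The ball $\theta+\eps\mathcal B$ fills a fixed fraction of a ball of radius $O(\eps)$ about $\theta$. For small $\eps$ it therefore meets the set of density one along which $v$ is differentiable. Letting $\eps\to0$ and then $\delta\to0$, we obtain
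\begin{equation}\label{eq:dir}
\bar\mu a+\lambda Aw\le DJ(u)w .
\end{equation}

Letting $a\to+\infty$ shows that $\bar\mu\le0$. If no index is active, then $a\to-\infty$ shows that $\bar\mu=0$, and \eqref{eq:VI} holds with $\nu=-1$ and $\mu=0$. Otherwise, by continuity,
\[
DJ(u)w-\lambda Aw+|\bar\mu|\,\Gamma'(w)\ge0\qquad\text{for all }w\in\U-u .
\]
By \ref{F:sep} we may replace $\Gamma'$ here by a convex combination $\sum_i\tau_iD\Gamma_i(u)$ over the active indices. Then $\nu=-1$, $\mu_i=\bar\mu\tau_i$ and $\lambda$ satisfy \eqref{eq:VI}, \ref{mp4} and \eqref{eq:sens}.
\end{proof}

\subsection{Step (III). Monotonicity along cones}

\begin{lemma}\label{lem:mono}
Let $O\subset\R^D$ be open, and let $v:O\to\R\cup\{+\infty\}$ be lower semicontinuous, with finite values in an interval of length $\Omega$. For $\zeta\in\R^D$ and $\kappa,\eps_0,K>0$, let $S(\zeta,\kappa,\eps_0,K)$ be the set of $\theta\in O$ such that $v(\theta)<\infty$ and
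\begin{equation}\label{eq:cone}
\theta+\eps\zeta'\in O,\quad v(\theta+\eps\zeta')\le v(\theta)+K\eps
\qquad(0\le\eps\le\eps_0,\ |\zeta'-\zeta|\le\kappa).
\end{equation}
This set is Borel, and $v$ is approximately differentiable almost everywhere on it. If $S$ is a Borel subset of it and $S'$ is the $\eps_0(|\zeta|+\kappa)$-neighborhood of $S$, then
\[
\int_S|\nabla v|\le\frac{2D}{\kappa}\Bigl(\frac{\Omega}{\eps_0}+2K\Bigr)\vol(S').
\]
\end{lemma}

\begin{proof}
The set is Borel because a supremum of lower semicontinuous functions is lower semicontinuous. Fix a Borel subset $S$ and a nonzero $\zeta'\in B(\zeta,\kappa)$. For $\theta\in\R^D$ put
\[
I_\theta=\{\eps\in[0,\eps_0]:\theta+\eps\zeta'\in S\}.
\]
By \eqref{eq:cone}, the function $\eps\mapsto v(\theta+\eps\zeta')-K\eps$ is nonincreasing on $I_\theta$, with oscillation at most $\Omega+K\eps_0$. It extends to a nonincreasing function on $[0,\eps_0]$ with the same oscillation. So the function equal to $v$ on $S$ and to $0$ elsewhere has an approximate derivative $\partial_{\zeta'}v$ in the direction $\zeta'$ for almost every $\eps\in I_\theta$, and
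\[
\int_{I_\theta}|\partial_{\zeta'}v(\theta+\eps\zeta')|\,d\eps\le\Omega+2K\eps_0 .
\]
Every such $\zeta'$ belongs to a basis contained in $B(\zeta,\kappa)$. By Fubini's theorem, \ref{F:step} and the density theorem, $v$ is approximately differentiable almost everywhere on $S$, with $\nabla v\cdot\zeta'=\partial_{\zeta'}v$. Integrating the last display over $\theta\in S'$ gives
\[
\eps_0\int_S|\nabla v\cdot\zeta'|\le(\Omega+2K\eps_0)\vol(S').
\]
This is trivially true for $\zeta'=0$ as well. Apply it to $\zeta$ and to $\zeta+\kappa e_j$ for the standard basis vectors $e_j$, and take differences.
\end{proof}

\begin{proof}[Proof of {\rm(b)} and {\rm(d)}]
The set $\Theta_\sigma$ is Borel. Indeed, it is the set where $v$ is finite and equals the value of the problem restricted to the compact set $\{u\in\U:\sigma(u)\ge\sigma\}$.

Since $\U$ is compact, there is always an $L\ge1$ with the properties listed in (d), except possibly the Lipschitz bound on $DE$. Fix a ball $B(\bar u,\delta)\subset\U$ with $\delta=1/L$, and put
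\[
K=2L^2,\qquad\kappa=\sigma\delta/16 .
\]
Let $\Theta$ be a compact set of parameters whose targets lie in one chart. Let $\theta\in\Theta\cap\Theta_\sigma$, let $u$ be a minimizer with $\sigma(u)\ge\sigma$, and let $w=\bar u-u$. Then $\|w\|+\delta\le2L$ and $|DE(u)w|\le L^2$. By uniform continuity of $DE$, Lemma \ref{lem:open} applies for all $\eps\le\eps_0$, where $\eps_0\in(0,1]$ does not depend on $\theta$ or $u$. The control $u'$ that it provides satisfies
\[
J(u')\le J(u)+K\eps,\qquad\Gamma(u')\le\alpha+K\eps .
\]
Let $\mathcal X$ be a finite $\kappa$-net of $B(0,L^2)\subset\R^d$, and choose $X\in\mathcal X$ within $\kappa$ of $DE(u)w$. If $(a',\eta)$ is within $\kappa$ of $(K+1,X)$, then $a'\ge K$ and $|\eta-DE(u)w|\le\sigma\delta/8$. Hence
\begin{equation}\label{eq:cover}
\Theta\cap\Theta_\sigma\subset\bigcup_{X\in\mathcal X}S\bigl((K+1,X),\kappa,\eps_0,K\bigr).
\end{equation}
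Lemmas \ref{lem:mono} and \ref{lem:grad} now give the first assertion of (d). Taking $\sigma=1,\frac12,\frac13,\dots$ gives (b).

If $DE$ is $L$-Lipschitz, then \eqref{eq:small} holds for $\eps\le\sigma/(32L^4)$. Also $E(u')$ is within $2L^2\eps$ of $E(u)$. So we may take $\eps_0=c\sigma$, where $c>0$ depends only on $L$, $\Theta$ and the chart. We may take $\Omega=L^2$ and $|\mathcal X|\le C\sigma^{-d}$. By Lemma \ref{lem:mono}, each set in \eqref{eq:cover} contributes at most $C\sigma^{-2}$ to the integral of $|\nabla v|$ over $\Theta$. All $\mu_j^t$ have the same sign, so \eqref{eq:sens} gives \eqref{eq:L1}. A general compact $\Theta$ is a finite union of compact sets of the above kind.
\end{proof}

\subsection{Step (IV). Singular minimizers}
For $u\in\U$, let $\mathcal C_u$ be the convex cone generated by $\U-u$.

\begin{lemma}\label{lem:corank}
Let $d\ge1$. For almost every $\theta$, every minimizer $u$ such that $DE(u)\mathcal C_u$ is a linear subspace of dimension $d-1$ has a normal multiplier.
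\end{lemma}

\begin{proof}
We first remove two null sets. For each $y$, the function $v(\cdot,y)$ is nonincreasing and bounded below. So for almost every $\alpha$ at which it is finite, there is an integer $K\ge0$ with
\begin{equation}\label{eq:calm}
v(\alpha+a,y)\ge v(\alpha,y)-Ka\qquad\text{for all }a\ge0 .
\end{equation}
By monotonicity, \eqref{eq:calm} can be tested on rational $a$. The feasible $\theta$ for which it fails for all $K$ therefore form a Borel set, and this set is null by Fubini's theorem.

Next put $J_K=J+K\max(0,\Gamma-\alpha)$ and
\[
v_K(\alpha,y)=\min\bigl\{1+\max\nolimits_\U J,\ \inf\{J_K(u'):u'\in\U,\ E(u')=y\}\bigr\}.
\]
This function is finite and lower semicontinuous. In a chart, consider the set of $\theta$ such that
\begin{equation}\label{eq:inf}
\lim_{r\downarrow0}\frac{v_K(\alpha,y+re)-v_K(\alpha,y)}{r}=-\infty
\end{equation}
for some $K$ and some $e\in\{\pm e_1,\dots,\pm e_d\}$. It is Borel for the same reason as in Lemma \ref{lem:mono}. It is null by \ref{F:saks} and Fubini's theorem.

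Let $\theta$ lie outside these two sets, and let $u$ be as in the statement. By \eqref{eq:calm}, $u$ minimizes $J_K$ on $\{u'\in\U:E(u')=y\}$, and $v_K(\theta)=J_K(u)$. The directional derivative of $J_K$ at $u$ is the finite sublinear function
\[
J_K'(w)=DJ(u)w+K\max(0,\Gamma'(w)).
\]
We claim that
\begin{equation}\label{eq:claim}
J_K'(w)\ge0\qquad\text{whenever }w\in\inte\mathcal C_u\text{ and }DE(u)w=0 .
\end{equation}
Suppose that $w$ violates \eqref{eq:claim}. After permuting coordinates, the differentials of $E_1,\dots,E_{d-1}$ at $u$ are independent on $V$. The implicit function theorem gives a $C^1$ curve $u(\eps)=u+\eps w+o(\eps)$ in the affine hull of $\U$ along which these $d-1$ functions are constant. Since $w\in\inte\mathcal C_u$, the curve lies in $\U$ for small $\eps\ge0$. Moreover $J_K(u(\eps))\le J_K(u)-c\eps$ for some $c>0$.

Put $\Delta(\eps)=E_d(u(\eps))-y_d=o(\eps)$. By minimality of $u$, we have $\Delta(\eps)\ne0$ for small $\eps>0$. So $\Delta$ has constant sign there, and we let $e=\pm e_d$ accordingly. For small $r>0$, let $\eps(r)$ be the least $\eps>0$ with $|\Delta(\eps)|=r$. As $r\to0$ we have $\eps(r)\to0$ and $\eps(r)/r\to\infty$. Since
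\[
v_K(\alpha,y+re)\le v_K(\alpha,y)-c\,\eps(r),
\]
we obtain \eqref{eq:inf}, which was excluded. This proves \eqref{eq:claim}.

The image $DE(u)(\inte\mathcal C_u)$ is the relative interior of the subspace $DE(u)\mathcal C_u$, so it contains $0$. Thus the convex program of minimizing $J_K'$ on $\inte\mathcal C_u$ subject to $DE(u)w=0$ is feasible, and its value is $0$ by \eqref{eq:claim} and homogeneity. A feasible convex program on an open convex set, with finite value and only affine constraints, has a Kuhn--Tucker vector \cite[Theorem 28.2]{Roc}. So there is $\lambda$ with $J_K'(w)\ge\lambda DE(u)w$ on $\inte\mathcal C_u$, and hence on $\mathcal C_u$. By \ref{F:sep} we may replace $\max(0,\Gamma')$ by a nonnegative combination of the active $D\Gamma_i(u)$. This gives \eqref{eq:VI} and \ref{mp4} with $\nu=-1$.
\end{proof}

\begin{proof}[Proof of {\rm(c)}]
By (b) we need only consider minimizers that are not regular.

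In case (c1) there are none if $d=0$. If $d=1$, they satisfy $DE(u)\mathcal C_u=\{0\}$, and Lemma \ref{lem:corank} applies.

Now let $d\ge2$. We use the fact that a $C^1$ image of an affine space of dimension less than $d$ is null in $Y$. In case (c2), this fact or \ref{F:fed} with $r=d-1$, applied on the affine hull of $\U$, shows that for almost every $y$ all controls with $E(u)=y$ are regular.

In case (c3), apply \ref{F:fed} with $r=d-2$ on the affine hull of each face of $\U$ of dimension $M\ge d$. Since
\[
d-2+\frac{M-d+2}{k}\le d,
\]
the resulting images are null. So for almost every $y$ the following holds: if $E(u)=y$, and $W$ is the direction space of the face that contains $u$ in its relative interior, then $\dim DE(u)W\ge d-1$. We have $W\subset\mathcal C_u\subset V$. If $u$ is not regular, it follows that $DE(u)\mathcal C_u=DE(u)W$ is a subspace of dimension $d-1$. Lemma \ref{lem:corank} applies again.
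\end{proof}

\subsection{Step (V). Almost every initial state}
It remains to prove (a). Cover $Z$ by the interiors of countably many compact coordinate boxes $Q_0$. We regard $z_0$ as an additional control. That is, we replace $\U$ by $Q_0\times\U$ and impose the constraint $E(z_0,u):=z_0=y$. Every point is then regular. Let $\tilde v(y)$ be the value at the fixed level $\alpha$. By Lemma \ref{lem:mono}, outside a null set $\tilde v$ is approximately differentiable at every point of its sets $S(\zeta,\kappa,\eps_0,K)$ with rational parameters. Let $y\in\inte Q_0$ lie outside this null set, and let $\tilde u=(y,u)$ be a minimizer. Put $\mathcal W=(Q_0\times\U)-\tilde u$.

Suppose first that $\Gamma'\ge0$ on $\mathcal W$. By \ref{F:sep}, a convex combination $\sum_i\tau_iD\Gamma_i(\tilde u)$ over the active indices is nonnegative on $\mathcal W$. Its $z_0$-component vanishes, because $y\in\inte Q_0$. By Lemma \ref{lem:red}, $\nu=0$ and $\mu=-\tau$ give a multiplier with zero initial adjoint.

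Otherwise $\Gamma'<0$ on some ball $B(w,\delta)\subset\mathcal W$. For small $\eps$, the points provided by Lemma \ref{lem:open} then satisfy $\Gamma\le\alpha$, and their cost is $\tilde v(y)+O(\eps)$. So $y$ lies in one of the above sets, and $\lambda=\nabla\tilde v(y)$ exists. Repeating the proof of \eqref{eq:dir} with $\alpha$ fixed gives $\lambda DE\,w\le DJ\,w$ for all $w\in\inte\mathcal W$ with $\Gamma'(w)<0$. Thus
\[
\max\{DJ\,w-\lambda DE\,w,\ \Gamma'(w)\}\ge0\qquad\text{for all }w\in\mathcal W .
\]
By \ref{F:sep}, some convex combination $\tau_0(DJ-\lambda DE)+\sum_i\tau_iD\Gamma_i$, with $i$ active, is nonnegative on $\mathcal W$. Here $\tau_0>0$, since $\Gamma'$ takes a negative value on $\mathcal W$. Dividing by $\tau_0$ and restricting to $w$ with zero $z_0$-component gives a normal multiplier. The proof of Theorem \ref{thm:main} is complete.\qed

\section{Examples}\label{sec:ex}

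\subsection{Integrability in \eqref{eq:L1} cannot be improved}\label{ss:L1}
Let $N=1$, $x_1=u\in[0,1]$ and $J=-u$. Let $g_1(x)=e^{-1/x}$ for $x>0$, and $g_1(x)=0$ otherwise. At $\alpha=0$ there is no normal multiplier. For $0<\alpha<1/e$ there is exactly one, with $|\mu|=1/(\alpha\log^2\alpha)$. This function is integrable near $0$, but no power of it greater than one is.

\subsection{Digit functions}
The remaining examples use one device. Let $B\ge2$ be an integer and let $0<r\le1/(2B)$. Choose $B$ equally spaced closed subintervals of $[0,1]$ of length $r$, the first starting at $0$ and the last ending at $1$. Repeat this inside each of them. The \emph{level $l$ intervals} so obtained have length $r^l$ and mutual distances at least $r^l$. They define a Cantor set $\mathsf C$.

We label the $B$ children of each interval from left to right. In the \emph{scalar} version $B=b$, and the labels are $0,\dots,b-1$. In the \emph{planar} version $B=b^2$, and the labels are the pairs in $\{0,\dots,b-1\}^2$ in lexicographic order. Let $\ell^c(I)$ be the $c$-th component of the label of $I$.

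Fix smooth $\chi_1,\chi_2:[0,\infty)\to[0,1]$ such that $\chi_1=1$ on $[0,0.1]$, $\chi_1=0$ on $[0.2,\infty)$, $\chi_2=1$ on $[0,0.3]$ and $\chi_2=0$ on $[0.4,\infty)$. For $l\ge1$ put
\[
\beta_l^c(s)=\sum_{I\text{ of level }l}\ell^c(I)\,\chi_c\bigl(\dist(s,I)/r^l\bigr).
\]
In the scalar version $c=1$ is omitted. At most one summand is nonzero at each $s$, and the following properties hold.
\begin{enumerate}[label=(D\arabic*),leftmargin=*]
\item\label{D1} $\beta_l^c$ is smooth, with values in $[0,b-1]$. Its $j$-th derivative is $O(r^{-jl})$, and vanishes on $\mathsf C$ for $j\ge1$. The map $s\mapsto(\beta_l^c(s))_{l,c}$ is a bijection from $\mathsf C$ onto the label sequences.
\item\label{D2} If $\dist(s,\mathsf C)\le r^l/10$, then $\beta_1^c(s),\dots,\beta_l^c(s)$ are integers.
\item\label{D3} In the planar version, let $s$ lie in a level $l$ interval but in no level $l+1$ interval. Then for some $c$, all $\beta_j^c(s)$ are integers, and they belong to $\{0,b-1\}$ for $j\ge l+2$.
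\end{enumerate}
To verify \ref{D3}, note that a non-integer value of $\beta_j^1(s)$ requires $\dist(s,\mathsf C)\in(0.1r^j,0.2r^j)$, and one of $\beta_j^2(s)$ requires $\dist(s,\mathsf C)\in(0.3r^j,0.4r^j)$. These ranges are pairwise disjoint because $r\le1/4$. For $j\ge l+2$, only a level $j$ interval adjacent to the gap that contains $s$ can contribute, and its label is $(0,0)$ or $(b-1,b-1)$.

For $\gamma>1$, define a penalty $\pi$ by $\pi(s)=\bigl(2(s-s')(s''-s)/(s''-s')\bigr)^\gamma$ on each bounded gap $(s',s'')$ of $\mathsf C$, and $\pi=0$ elsewhere. On $[0,1]$ we have $\dist(s,\mathsf C)^\gamma\le\pi(s)\le(2\dist(s,\mathsf C))^\gamma$, and on the gaps $|\pi'(s)|\le2\gamma(2\dist(s,\mathsf C))^{\gamma-1}$. Hence $\pi$ is $C^1$.

Finally, in the scalar version with $b>4$ and $r=1/(2b)$, we define for $a\in\R^3$
\begin{equation}\label{eq:W}
W_l(a)=\sum_{j=1}^{l}\sum_{i=1}^3b^{-3(j-1)-i}\beta_j(a_i),\qquad W=\lim_{l\to\infty}W_l .
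\end{equation}
Since $b^{-3}<r^2$, the function $W$ is $C^2$. It satisfies $0\le W_l\le W\le1$, its gradient vanishes on $\mathsf C^3$, and $W(\mathsf C^3)=[0,1]$.

\subsection{The constraint qualification is not generic}\label{ss:cq}
Let $\varphi\ge0$ be a smooth function with zero set $\mathsf C^3$. For $K$ large, and then $K'$ large, the set
\[
U_0=\bigl\{(a,p,p'):a\in[0,1]^3,\ K|a|^2+W(a)\le p\le K',\ K|a|^2-W(a)+\varphi(a)\le p'\le K'\bigr\}
\]
is a compact convex body. Take $N=1$, the terminal constraint $x_1:=p-K|a|^2=y$, and the cost $p+p'-2K|a|^2$. The dynamics and the cost are quadratic polynomials, and every control is regular.

For $y\in[0,1]$ the optimal value is $0$, and every minimizer has $a\in\mathsf C^3$ and $x_1=W(a)$. At such a point, the function $x_1-W(a)$ attains its minimum over $U_0$, and $\nabla W(a)=0$. So $\nu=0$ and $\lambda=-1$ satisfy \eqref{eq:VI}. Thus, for an interval of targets, every minimizer has an abnormal multiplier. Theorem \ref{thm:main} therefore cannot be proved by excluding abnormal multipliers.

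\subsection{Proof of Theorem \ref{thm:sharp}}
We construct an $\R^d$-valued endpoint map that is a sum of one contribution from each time step. Multiplying by a small constant and exponentiating turns it into a system on $\SO(2)^d$ in which no angle winds around the circle. We let $d-2$ of the scalar controls range over $[0,1]$ at no cost, and take them as the last $d-2$ components of $E$. It remains to construct the first two components from the other $M=Nm-d+2$ scalar controls.

We use repeatedly the following fact. If $y=\sum_{j\ge1}a_jb^{-j}$ is irrational, all $a_j\in[0,b-1]$, and $a_1,\dots,a_l$ are integers, then these integers are the first $l$ digits of $y$ in base $b$.

\subsubsection*{Case {\rm(i)}}
Here $M\ge2k+1$. Denote the scalar controls by $\omega_1,\dots,\omega_M\in[0,1]$, and let $b=4^k+1$. We use the planar digit functions, with ratio $r_1=1/(4b^2)$ for $\omega_1$ and ratio $r=1/(2b^2)$ for the other controls. Choose $\gamma>1$ with $r^{\gamma^2}\ge r_1$. With a constant $c_0>0$ to be fixed, put
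\[
E_c=\sum_{i=1}^M\sum_{l\ge1}b^{-M(l-1)-i}\beta_l^c(\omega_i)\quad(c=1,2),\qquad
J=c_0\,\omega_1+\sum_{i=2}^M\pi(\omega_i).
\]
By \ref{D1} and $b^{-M}<r_1^k$, the dynamics are $C^k$.

Let $L_l=\lfloor(\gamma-1)l\rfloor+L_0$ with a positive integer $L_0$. Call $y\in(0,1)^2$ \emph{good} if its coordinates are irrational and the following holds for all $l\ge0$ and $c=1,2$: there is $j\in[l+2,\,l+1+L_l]$ such that the digit of $y_c$ at position $M(j-1)+1$ is neither $0$ nor $b-1$. The other $y$ have measure at most $2\sum_l(2/b)^{L_l}$. We fix $L_0$ so that this is less than $1$.

Let $y$ be good, and let $\omega^\circ$ be the unique feasible point whose components all lie in their Cantor sets. Let $\omega\ne\omega^\circ$ be feasible. If $\omega_1=\omega_1^\circ$, then some penalty is positive, so $J(\omega)>J(\omega^\circ)$.

Otherwise, let $l\ge0$ be the last level at which $\omega_1$ and $\omega_1^\circ$ lie in a common interval, and put $l'=l+1+L_l$. Then there are $c$ and $j\le l'$ such that
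\[
\beta_1^c(\omega_1),\dots,\beta_j^c(\omega_1)\in\Z\qquad\text{and}\qquad\beta_j^c(\omega_1)\ne\beta_j^c(\omega_1^\circ).
\]
If $\omega_1$ lies in a level $l+1$ interval, take $j=l+1$. If it does not, use \ref{D3} and the goodness of $y$.

Suppose that all $\omega_i$ with $i\ge2$ were within $r^{l'}/10$ of their Cantor set. By \ref{D2}, the first $Mj$ coefficients of $E_c(\omega)=y_c$ would be integers, and hence the digits of $y_c$. This contradicts the last display. Therefore
\[
J(\omega)-J(\omega^\circ)\ge(r^{l'}/10)^\gamma-c_0r_1^l\ge\bigl((r^{1+L_0}/10)^\gamma-c_0\bigr)r_1^l ,
\]
which is positive for small $c_0$.

So $\omega^\circ$ is the unique minimizer. There $DE_1=DE_2=0$ by \ref{D1}, $\partial J/\partial\omega_1=c_0$, and $0<\omega_1^\circ<1$ by goodness. Hence \eqref{eq:VI} forces $\nu=0$.

\subsubsection*{Case {\rm(ii)}}
Here $M':=M-5\ge k+1$. The controls are $(a,\tau,p)\in\R^3\times\R\times\R$, which we place at time $0$, and $\omega_1,\dots,\omega_{M'}\in[0,1]$. Let $b=2^{k+2}$, and let $W_l$, $W$, $\mathsf C$ and $r=1/(2b)$ be as in \eqref{eq:W}. For the $\omega_i$ we use scalar digit functions $\tilde\beta_l$ with base $\tilde b=b^3/4$ and ratio $\tilde r=1/(2\tilde b)=2b^{-3}\le r$. Let $\tilde{\mathsf C}$ and $\tilde\pi$ be their Cantor set and penalty. Choose $\gamma>1$ with $\tilde r^{\gamma}\ge b^{-3/\gamma}$.

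For large $K$, the conditions
\[
a\in[0,1]^3,\qquad|\tau|\le1,\qquad K|a|^2+W(a)+|\tau|^\gamma\le p\le3K+2
\]
define a compact convex set. Put $\delta_l=b^{-3l}$ and $\delta_l'=2^{-l-2}\delta_l$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define
\begin{gather*}
E_1=p-K|a|^2,\qquad\phi_l=\chi\Bigl(\frac{E_1-W_l(a)-\delta_l}{\delta_l'}\Bigr),\\
E_2=\sum_{i=1}^{M'}\sum_{l\ge1}\tilde b^{-M'(l-1)-i}\,\phi_l\,\tilde\beta_l(\omega_i),\qquad
J=c_0\tau+\sum_{i=1}^3\pi(a_i)+\sum_{i=1}^{M'}\tilde\pi(\omega_i).
\end{gather*}
The state $x\in\R^4$ stores $(a,E_1)$ for use at later times. For $j\ge1$, the $j$-th derivatives of $W_l$ are $O(r^{-(j-1)l})$. So the derivatives of $\phi_l\tilde\beta_l$ of order at most $k$ are $O((2b^3)^{kl})$. Since $\tilde b^{\,k+1}>(2b^3)^k$, the dynamics are $C^k$.

Let $y\in(0,1)^2$ have irrational coordinates and satisfy $\dist(y_1,\delta_l\Z)\ge\delta_l'$ for all $l\ge1$. Such $y$ form a set of measure at least $1/2$. At a feasible control put $\Delta=y_1-W(a)$, so that $|\tau|^\gamma\le\Delta<1$.

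Suppose that $\Delta>0$, and choose $l\ge1$ with $2\delta_l\le\Delta<2\delta_{l-1}$. Since $W_j\le W$, we have $\phi_j=0$ for all $j\ge l$. Suppose that all $a_i$ and $\omega_i$ were within $\tilde r^l/10$ of their Cantor sets. For $j<l$, \ref{D2} would give $W_j(a)\in\delta_j\Z$, and hence $\phi_j\in\{0,1\}$ by the choice of $y_1$. The $\tilde\beta_j(\omega_i)$ would be integers too. Then $y_2=E_2$ would be rational, which is false. Therefore
\[
J\ge(\tilde r^l/10)^\gamma-c_0(2\delta_{l-1})^{1/\gamma}\ge\bigl(10^{-\gamma}-c_0(2b^3)^{1/\gamma}\bigr)b^{-3l/\gamma},
\]
which is positive for small $c_0>0$.

If $\Delta=0$, then $\tau=0$ and $J\ge0$. All $\phi_l$ equal $1$, because $W-W_l\le\delta_l$. Equality $J=0$ holds at exactly one feasible point: the one where $a\in\mathsf C^3$ carries the digits of $y_1$ and the $\omega_i\in\tilde{\mathsf C}$ carry those of $y_2$. This point is the unique minimizer.

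Since $\gamma>1$, the direction of decreasing $\tau$ lies in the closure of the cone $\mathcal C_u$ at this point. In that direction the derivative of $E$ is zero and that of $J$ is $-c_0$. Hence \eqref{eq:VI} forces $\nu=0$.\qed

\appendix

\section{Proofs of Corollaries \ref{cor:fixed}--\ref{cor:mech}}

\subsection{Proof of Corollary \ref{cor:fixed}}
Add the constraint $g_N\equiv0$. It is inactive for $\alpha>0$, and the problem then does not depend on $\alpha$. Apply Theorem \ref{thm:main}(c) under (c2), and Fubini's theorem.\qed

\subsection{Proof of Corollary \ref{cor:step}}
Extend $c,c_N,g,\psi$ to a neighborhood of $Z$ in the ambient space. The first variation of the state satisfies
\[
\delta z_{t+1}=\delta z_t+hD\Phi_h(z_t,u_t)(\delta z_t,\delta u_t).
\]
The second variation satisfies the corresponding linear recursion with source $hD^2\Phi_h$ evaluated on first variations. By the discrete Gronwall inequality, the first and second derivatives of $u\mapsto z_t$ are bounded on $\U$ in the norm $\|\cdot\|$, uniformly in $t$ and large $N$. So the hypotheses of Theorem \ref{thm:main}(d) hold with $L$ independent of $N$.

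We claim that there are $\sigma_0>0$ and $N_0$ such that $\sigma(u)\ge\sigma_0$ whenever $N\ge N_0$, $u\in\U$, and $E(u)$ lies in the projection of $\Theta$ to $Y$. Suppose not. By duality, along a sequence $N\to\infty$ there are such controls, and unit covectors $\lambda_N$ of $Y$, with
\[
\|\lambda_NDE(u)\|=h\sum_{t=0}^{N-1}|p_{t+1}D_u\Phi_h(z_t,u_t)|\longrightarrow0 .
\]
Here $p_N=\lambda_ND\psi(z_N)$ and $p_t=p_{t+1}(I+hD_z\Phi_h(z_t,u_t))$. The piecewise linear interpolants of $z_t$ and $p_t$ are bounded and uniformly Lipschitz. Along a subsequence they converge uniformly, $\lambda_N$ converges to a unit covector, and the piecewise constant controls converge weakly$^*$ to a $U$-valued control. Since $\Phi$ is affine in $u$, the limits solve $\dot z=\Phi$ and $\dot p=-pD_z\Phi$. The last display gives $pX_i(z)\equiv0$ for all $i\ge1$. So the projection of $\Theta$ meets $\mathcal S$, a contradiction.

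For $N\ge N_0$, every feasible $\theta\in\Theta$ therefore lies in $\Theta_{\sigma_0}$. Applying Gronwall's inequality to the adjoint equations shows that the left side of \eqref{eq:bound} is at most $C(1+\sum_{t,j}|\mu_j^t|+|\lambda|)$. By \eqref{eq:sens} this bound is a function of $\theta$ alone. By \eqref{eq:L1} its integral over the feasible part of $\Theta$ is bounded uniformly in $N$. Markov's inequality finishes the proof.\qed

\subsection{Proof of Corollary \ref{cor:mech}}
Restrict $p$ to $TZ$ and left trivialize it as $(\rho,\xi)$. Along a singular solution $\xi B\equiv0$, so $\xi\equiv0$. The adjoint equation $\dot\xi=-\rho-\xi D_xa$ then gives $\rho\equiv0$, and so $\lambda=0$. Hence $\mathcal S$ is empty.

For \eqref{eq:body} we have
\[
\Phi_h(R,\omega,u)=\bigl(R(e^{h\hat\omega}-I)/h,\ \mathbb I^{-1}(\hat\omega\,\mathbb I\omega+u)\bigr),
\]
which has the required bounds and limit. Since $\hat\omega$ is skew-symmetric,
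\[
|\mathbb I\omega_{t+1}|\le(1+h^2|\omega_t|^2)^{1/2}|\mathbb I\omega_t|+h|u_t| .
\]
For small $h$, induction gives $|\mathbb I\omega_t|\le|\mathbb I\omega_0|+th\,(1+\max_{w\in U}|w|)$ for $t\le N$. So the trajectories stay in a fixed compact set.\qed

\end{document}
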